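# STRETCHED-EXPONENTIAL GAIN: SHARP CONDITIONING BOUNDS FOR SLIGHTLY PERTURBED GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The precision needed to certify a training trajectory is governed by its Green gain, the norm of the map from one-step defects to trajectory errors. The standard bound on this gain is exponential in the training time $T$. We determine its worst-case growth when each update receives a small Gaussian perturbation of size $e^{-b}$. The loss may be nonconvex, but has bounded second and third derivatives, and the learning rate is small relative to the Hessian bound.

For gradient descent with unit derivative bounds and unit loss gap, the largest possible median of the logarithmic gain is $\Theta(\min\{T,\,T^{3/4}\sqrt b\})$ in every dimension $d\ge2$. It is $O(b)$ when $d=1$. Both statements concern $H$ updates with $C\log(Hd)\le b\le T/C$, for an absolute constant $C$. The upper bound follows from an inequality between gain and path length. That inequality also covers overdamped momentum, and exact gradient descent from a nonstationary checkpoint on a loss with small random local tilts. The lower bound is a planar loss on which the corresponding precision is necessary. Small perturbations of the checkpoint and a small global linear tilt do not suffice to remove exponential growth.

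## 1 INTRODUCTION

A training run can lower its loss steadily while amplifying small errors. To certify such a run, a verifier must make its own errors smaller than the reciprocal of that amplification.

GreenCert (Anonymous, 2026) measures the amplification through a finite-window Green operator. On three development windows of 8,192 updates, it reports gain bounds between $4.6\times10^6$ and $4.2\times10^7$. One case has a Hessian eigenvalue below $-0.519$, which rules out one-step contraction. The reference path lengths, between 2.1 and 2.7, are recorded only as diagnostics. We ask how these quantities constrain one another: **how large can the Green gain become along a trajectory that travels a short distance, or sheds a bounded amount of loss?**

Without perturbation, the gain can be exponential, because a trajectory can rest on a saddle. A very small perturbation of each update changes the answer. If the third derivative is bounded by $M$ and the path has length $S$, we show that with high probability
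$$\log(\text{gain})\lesssim B+\sqrt{BMST},$$
where $B$ is logarithmic in the number of updates and the inverse noise level. This holds for gradient descent and for fixed momentum, under the step-size condition of Section 2. A bounded loss gap limits $S$ to order $\sqrt T$, which gives the exponent $3/4$.

For gradient descent, the dependence on time, path length and noise level is sharp. Two parameters suffice, even at small learning rates. Table 1 summarizes the results.

Table 1: Worst-case logarithmic gain of gradient descent with unit derivative bounds, unit loss gap and learning rate at most $1/8$. The last two rows concern medians, for $C\log(Hd)\le b\le T/C$.

| Perturbation | Dimension | Logarithmic gain | Statement |
|---|---|---|---|
| Checkpoint and one linear tilt, of size $\le H^{-4}$ | $3$ | $\Omega(T)$ | Proposition 3 |
| Gaussian of size $e^{-b}$, every update | $\ge2$ | $\Theta(\min\{T,T^{3/4}\sqrt b\})$ | Corollary 1 |
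| Gaussian of size $e^{-b}$, every update | $1$ | $O(b)$ | Corollary 1 |

Section 2 defines the problem. Section 3 gives the upper bounds and their consequence for verification, and Section 4 gives the matching constructions. All proofs are in the appendices.

## 2 CONDITIONING PROBLEM

Let $\ell\in C^3(\mathbb R^d)$ satisfy $\|\nabla^2\ell\|\le L$ and $\|D^3\ell\|\le M$, with $L,M>0$. Norms are Euclidean or induced by the Euclidean norm. From a fixed checkpoint $x_0=(\theta_0,w_0)$, consider $H\ge2$ momentum updates $x_{j+1}=G_j(x_j)$:
$$w_{j+1}=\mu w_j+\eta\nabla\ell(\theta_j)+\sigma\xi_j,\qquad \theta_{j+1}=\theta_j-w_{j+1}.\tag{1}$$
The $\xi_j$ are independent standard Gaussian vectors. Once drawn, they are part of the specification of the run and are known to a verifier. Gradient descent is the case $\mu=0$. Throughout,
$$\beta=1-\mu\in(0,1],\qquad \eta L\le\beta^2/8,\qquad h=\eta/\beta,\qquad T=hH.\tag{2}$$
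Thus $h$ is the effective step and $T$ is the training time.

Put $J_j=DG_j(x_j)$ and $\Phi(j,i)=J_{j-1}\cdots J_i$. The Green operator $K_H$ sends defects $(s_j)$ to the solution of $z_0=0$, $z_{j+1}=J_jz_j+s_j$. Its blocks are $\Phi(j,i)$ for $1\le i\le j\le H$, and $\|J_0\|\le2$. Hence
$$\Gamma/2\le\|K_H\|\le H\Gamma,\qquad\text{where }\Gamma=\max_{0\le i\le j\le H}\|\Phi(j,i)\|.\tag{3}$$
We state most results for $\Gamma$.

Write $S(i,j)=\sum_{k=i}^{j-1}\|\theta_{k+1}-\theta_k\|$, and let $S=S(0,H)$ be the path length. A *loss gap* is any number
$$\Delta\ge\ell(\theta_0)-\inf\ell+\frac{\mu}{2\eta}\|w_0\|^2 .$$
The letters $c$ and $C$ denote positive absolute constants.

## 3 GAIN FROM PATH LENGTH

**A one-dimensional example.** For $\ell(\theta)=-\gamma\theta^2/2$, exact gradient descent from zero never moves, yet it amplifies errors by $(1+\eta\gamma)^H$. Noise of size $e^{-b}$ ends the stay after time about $b/\gamma$, when the amplification is about $e^b$. Changing the curvature by order $\gamma$ requires travelling a distance of order $\gamma/M$. This suggests that $N$ such stays use time $Nb/\gamma$ and length $N\gamma/M$, for a logarithmic gain $Nb\approx\sqrt{bMST}$. We show that no loss does better than this heuristic count.

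### 3.1 PERTURBED UPDATES

For $\sigma>0$ and $0<\delta<1$, define
$$B=\log\Big(e+\frac{HL}{M\sigma\delta}\Big).$$

**Theorem 1 (Path-length bound).** *Under Eqs. (1)–(2), with probability at least $1-\delta$,*
$$\log\Gamma\le\log(3/\beta)+17B+22\sqrt{BMST}.\tag{4}$$
*If also $\sigma^2(2Hd+3\log(1/\delta))\le\beta\eta\Delta$, then with probability at least $1-2\delta$,*
$$\log\Gamma\le\log(3/\beta)+17B+32\sqrt B\,(M^2\Delta)^{1/4}\,T^{3/4}.\tag{5}$$

In Eq. (4), $S$ is the length of the realized path. The dimension does not appear explicitly, and $L$ enters only through a logarithm.

The proof compares two runs that differ by a push along the most negative Hessian eigenvector. Their separation follows a power iteration with slowly changing symmetric matrices, even in the presence of momentum. Power iteration cannot lower a Rayleigh quotient. The growth rate can therefore fall only as fast as the matrices change, and their total change is bounded by path length.

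### 3.2 EXACT UPDATES ON A PERTURBED LOSS

The randomness can instead be placed in the loss, leaving the optimizer deterministic. Take finitely many smooth functions $\chi_i$ with supports of diameter at most $r$, and points $z_i\in\operatorname{supp}\chi_i$. The *core* of $\chi_i$ is the interior of $\{\chi_i=1\}$. With independent standard Gaussian vectors $\xi_i$, set
$$\widetilde\ell(\theta)=\ell(\theta)+\frac\sigma\eta\sum_i\chi_i(\theta)\,\xi_i^\top(\theta-z_i).\tag{6}$$
Run exact gradient descent on $\widetilde\ell$. Call the outcome *regular* if $\widetilde\ell$ has derivative bounds $L,M$, every iterate lies in some core, and the first step has length at least $2r$.

**Theorem 2 (Random local tilts).** *Let $\mu=0$, $\eta L\le1/8$ and $r\le1/(100MHT)$. The probability that the outcome is regular and violates Eq. (4) is at most $\delta$. The same holds for Eq. (5), with $\Delta$ the loss gap of $\widetilde\ell$.*

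Appendix A.4 gives cutoffs for which an inverse-polynomial $\sigma$ makes the perturbation small in $C^3$.

### 3.3 PRECISION FOR FINITE-WINDOW CLOSURE

A standard perturbation argument turns either theorem into a precision bound.

**Proposition 1 (Sufficient precision).** *Let $\bar\Gamma\ge\Gamma$ and $12H^3\eta M\bar\Gamma^2\zeta\le1$. Suppose a reference satisfies $\|c_0-x_0\|\le\zeta$ and $\|G_j(c_j)-c_{j+1}\|\le\zeta$ for $j<H$. Then $\|c_j-x_j\|\le4H\bar\Gamma\zeta$ for all $j\le H$, and the Green gain along the reference is at most $2H\bar\Gamma$. If $c_0=x_0$, GreenCert's closure inequality holds with this gain bound.*

With fixed $L,M,\Delta,\mu$ and sufficiently small inverse-polynomial noise, it therefore suffices to compute each update to $O(T^{3/4}\sqrt{\log(Hd)}+\log(Hd))$ bits after the binary point. The exponential bound would ask for order $T$ bits.

## 4 SHARPNESS

In this section $\mu=0$, $\eta\le1/8$ and $T=\eta H$. A loss is *normalized* if it is smooth, has derivative bounds $L=M=1$, and satisfies $\sup\ell-\inf\ell\le1$.

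### 4.1 A PLANAR CONSTRUCTION

**Theorem 3 (Matching growth in the plane).** *Let $\sigma=e^{-b}$ with $C\log H\le b\le T/C$, and let $1\le S_0\le\sqrt T$. Put $W=\min\{T,\sqrt{bS_0T}\}$. There is a normalized loss on $\mathbb R^2$ such that, with probability at least $1-3/H$, both of the following hold.*

1. *The run from the origin has $S\le S_0$ and $\Gamma\ge e^{cW}$.*
2. *With the same noise, two checkpoints within $e^{-cW}$ of the origin lead to final second coordinates that are at least $H^{-2}$ and at most $-H^{-2}$, respectively.*

The second conclusion shows that the amplification survives beyond linearization. A verifier that knows the noise exactly, but knows the initial state only to accuracy $e^{-cW}$, cannot determine the sign of a linear margin at the end of the window.

The construction uses the discreteness of the updates. One coordinate moves steadily downhill, and its small offset from a regular grid acts as a phase. The second coordinate repeatedly reads the sine of that phase, amplifies it, writes it back and contracts. The noise keeps the phase away from the critical points of the sine.

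### 4.2 WORST-CASE GROWTH IN EACH DIMENSION

One parameter is not enough, because the updates then preserve order.

**Proposition 2 (One dimension).** *Let $d=1$, $\mu=0$, $\eta L\le1/8$ and $\sigma>0$. For every $D>0$,*
$$\Pr\big(S\le D\ \text{and}\ \Gamma>2H^2D/(\sigma\delta)\big)\le\delta .$$

**Corollary 1 (Growth law).** *Let $\sigma=e^{-b}$ with $C\log(Hd)\le b\le T/C$. Take the supremum of the median of $\log\|K_H\|$ over all losses and checkpoints with $L=M=\Delta=1$. This supremum is*
$$\Theta\big(\min\{T,\ T^{3/4}\sqrt b\}\big)\quad\text{for }d\ge2,$$
*and $O(b)$ for $d=1$. The implied constants are absolute.*

Fully exponential growth thus returns when the noise falls to $\exp(-\Theta(\sqrt T))$.

### 4.3 RANDOM CHECKPOINTS AND GLOBAL TILTS

Theorem 2 uses independent tilts in different places. One small tilt cannot replace them, even together with a perturbed checkpoint.

**Proposition 3 (Persistent exponential gain).** *For $T\ge C$, there is a normalized loss $\ell$ on $\mathbb R^3$ with the following property. Whenever $\|\theta_0\|\le H^{-4}$ and $\|q\|\le H^{-4}$, exact gradient descent on $\ell(\theta)-q^\top\theta$ has $S\le1$ and $\Gamma\ge e^{cT}$.*

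Here the sensitive direction rotates along the path, so the signed response to every constant force cancels in that direction.

## 5 RELATED WORK AND SCOPE

The Green operator and the closure inequality are taken from GreenCert (Anonymous, 2026), which estimates the gain separately for each window. The usual a priori estimate multiplies the one-step expansion factors $1+\eta L$, as in stability analysis (Hardt et al., 2016). Elkabetz & Cohen (2021) control the deviation of gradient descent from gradient flow by an integral of the least Hessian eigenvalue, and give an exponential worst case. Lemma 1 is a momentum version of that type of estimate. Orvieto & Lucchi (2019) study shadowing of optimizers under convexity or hyperbolicity assumptions.

The closest proof technique comes from saddle escape. Coupling two runs along an unstable eigenvector, and converting movement into loss decrease, are ideas of Jin et al. (2017; 2021). Their analysis concerns the time needed to find an approximate local minimum. Combined with a curvature integral, it already points to the exponent $3/4$. However, their frozen-Hessian argument localizes the runs to a radius of order $\gamma/(MB)$, which would lead to $BT^{3/4}$. Lemma 2 works with path length of order $\gamma/M$ and gives the sharp factor $\sqrt B$. Its use of a Rayleigh quotient is a discrete relative of logarithmic convexity (Agmon & Nirenberg, 1967). Du et al. (2017) showed that random initialization does not prevent long stays near saddles; Proposition 3 also allows a tilt of the loss.

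The episode map in Theorem 3 resembles the dissipative standard map (Zaslavsky, 1978). Using noise to avoid the critical strips of such a map follows Blumenthal et al. (2017). Kong & Tao (2020) obtain chaotic gradient descent when the step is too large to resolve a fine scale of the loss. Our construction has $\eta L\le1/8$ and a bounded loss gap. Its embedding into one loss is an explicit extension in the manner of Whitney (1934). Theorem 2 adopts the viewpoint of smoothed analysis (Spielman & Teng, 2004). We know of no earlier matching bounds for the gain of perturbed nonconvex descent.

The results are worst-case statements, and we do not expect Eq. (4) to compete numerically with a measured gain. They exclude minibatching, adaptive optimizers and learning rates outside Eq. (2). Sharpness is proved for gradient descent, and only the first three derivatives of the hard losses are uniformly bounded. The optimal exponent for uniformly analytic losses, or for a fixed network architecture, remains open.

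## 6 CONCLUSION

Under bounded second and third derivatives and a small learning rate, slightly perturbed descent must travel in order to keep amplifying errors. A bounded loss gap then limits the logarithmic gain to order $T^{3/4}\sqrt b$ in the noise range considered. Planar gradient descent attains this bound, up to the exponential ceiling. The same order describes the worst-case precision needed to enclose such a run.

## AI USE STATEMENT

This paper was produced by an AI system. Its proofs have not been machine-checked or independently refereed.

## REPRODUCIBILITY STATEMENT

Appendix A proves the upper bounds. Appendix B gives the constructions and proves Corollary 1. No result relies on numerical experiments.

## A UPPER BOUNDS

Put $\gamma_j=\max\{0,-\lambda_{\min}(\nabla^2\ell(\theta_j))\}$. Then $h\gamma_j\le\beta/8$, and $|\gamma_j-\gamma_i|\le MS(i,j)$ for $i\le j$.

### A.1 GAIN AND NEGATIVE CURVATURE

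**Lemma 1.** $\Gamma\le(3/\beta)\exp\big(3h\sum_{j<H}\gamma_j\big)$.

*Proof.* With $A=\eta\nabla^2\ell(\theta_j)$, the Jacobian sends a tangent vector $(z,v)$ to $v'=\mu v+Az$, $z'=z-v'$. Set
$$m=z-\mu v/\beta,\qquad V=\|m\|^2+\|v\|^2/\beta^2 .$$
Then $m'=m-Az/\beta$. Expanding, and using $1-\mu^2\ge\beta$,
$$V'-V\le-\frac2\beta z^\top Az-\frac{\|v\|^2}\beta+\frac{4\|v\|\|Az\|}{\beta^2}+\frac{2\|Az\|^2}{\beta^2}\le\frac1\beta z^\top\Big(-2A+\frac6{\beta^2}A^2\Big)z .$$
Every eigenvalue $\lambda$ of $A$ satisfies $6\lambda^2/\beta^2\le|\lambda|$. The right side is therefore at most $3h\gamma_j\|z\|^2\le6h\gamma_jV$. Finally, $\|(z,v)\|^2\le3V\le9\|(z,v)\|^2/\beta^2$. □

### A.2 LEAVING NEGATIVE CURVATURE

**Lemma 2.** *Condition on $\xi_0,\dots,\xi_{t-1}$, and suppose $\gamma=\gamma_t>0$. For $n\ge1$ with $t+n+1\le H$,*
$$\Pr\Big(S(t,t+n+1)\le\frac\gamma{6M}\Big)\le\frac{\gamma}{3M\sigma}(1+h\gamma/2)^{-n}.$$

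*Proof.* **The frozen multiplier.** Let $x_*=1-\beta/4$. For $|\lambda|\le\beta^2/8$, consider
$$x=1+\mu-\lambda-\mu/x,\qquad\text{equivalently}\qquad(1-x)(x-\mu)=\lambda x.$$
Since $(1-x_*)(x_*-\mu)=3\beta^2/16$, the larger root $\alpha(\lambda)$ is real and exceeds $x_*$.

Write $\alpha=\alpha(-\eta\gamma)=1+s$. Then $s>0$ and $s(s+\beta)\ge\eta\gamma$. If $s<8h\gamma/9$, then $s<\beta/9$ and $s(s+\beta)<\frac{80}{81}\eta\gamma$, a contradiction. Thus $\alpha\ge1+8h\gamma/9$.

Put $A_t=\eta\nabla^2\ell(\theta_t)$ and $X_t=\alpha(A_t)$. Let $e$ be a unit eigenvector of $A_t$ with eigenvalue $-\eta\gamma$, so $X_te=\alpha e$.

**The coupled runs.** Obtain a second run $\theta'$ by adding $(\tau/\sigma)(-e,\ \mu e/\alpha)$ to $(\xi_t,\xi_{t+1})$, where $\tau\ne0$. Suppose both runs satisfy the event in the lemma. Define
$$z_j=\theta'_j-\theta_j,\qquad A_j=\eta\int_0^1\nabla^2\ell(\theta_j+uz_j)\,du,$$
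and, for $j>t$,
$$X_j=(1+\mu)I-A_j-\mu X_{j-1}^{-1}.\tag{7}$$
These matrices are symmetric. By induction $X_j\succeq x_*I$, because $1+\mu-\beta^2/8-\mu/x_*\ge x_*$.

The chosen shift gives $z_{t+1}=\tau e$ and $z_{t+2}=X_{t+1}z_{t+1}$. For $j\ge t+2$,
$$z_{j+1}=((1+\mu)I-A_j)z_j-\mu z_{j-1}.$$
Hence $z_{j+1}=X_jz_j$ for all $j>t$.

**Variation of the matrices.** We have $\mu/x_*^2\le1-\beta/2$. With the convention $X_{t-1}=X_t$, Eq. (7) gives
$$\|X_j-X_{j-1}\|\le\|A_j-A_{j-1}\|+(1-\beta/2)\|X_{j-1}-X_{j-2}\|.$$
Moreover, $\|A_j-A_{j-1}\|$ is at most $\eta M$ times the average of the two runs' step lengths. Summing,
$$\sum_{j=t+1}^{t+n}\|X_j-X_{j-1}\|\le\frac2\beta\,\eta M\,\frac\gamma{6M}=\frac{h\gamma}3 .\tag{8}$$

**Growth of the separation.** Let $\mathcal R(X,z)=z^\top Xz/z^\top z$. For $X\succ0$, Cauchy–Schwarz gives
$$\mathcal R(X,Xz)\ge\frac{z^\top X^2z}{z^\top Xz}\ge\mathcal R(X,z).$$
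Consequently,
$$\mathcal R(X_j,z_{j+1})\ge\mathcal R(X_j,z_j)\ge\mathcal R(X_{j-1},z_j)-\|X_j-X_{j-1}\|.$$
The initial value is $\mathcal R(X_t,z_{t+1})=\alpha$. By Eq. (8), $\mathcal R(X_j,z_j)\ge1+h\gamma/2$ for $t<j\le t+n$. Since $\|Xz\|\ge\mathcal R(X,z)\|z\|$,
$$|\tau|(1+h\gamma/2)^n\le\|z_{t+n+1}\|\le\frac\gamma{3M}.$$

The shift has length at most $\sqrt2|\tau|/\sigma$ in noise space. The event therefore meets each line in that direction in a set of diameter at most $\sqrt2\,\gamma(1+h\gamma/2)^{-n}/(3M\sigma)$. The conditional Gaussian density on each line is at most $1/\sqrt{2\pi}$. Integrating over the lines proves the lemma. □

Take $n=\lceil3B/(h\gamma_t)\rceil$. Then $(1+h\gamma_t/2)^n\ge e^B$ and $n+1\le4B/(h\gamma_t)$. The probability in Lemma 2 is at most $\delta/H$. Thus, with probability at least $1-\delta$, all $t<t'\le H$ satisfy
$$S(t,t')\le\frac{\gamma_t}{6M}\quad\Longrightarrow\quad h\gamma_t(t'-t)\le4B.\tag{9}$$

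### A.3 PROOF OF THEOREM 1

We use only the following weaker form of Eq. (9):
$$S(t,t')\le\frac{\gamma_t}{8M}\quad\Longrightarrow\quad h\gamma_t(t'-t)\le4.5B.\tag{10}$$

Partition $\{0,\dots,H-1\}$ into consecutive blocks $[t,t^+)$. Here $t^+$ is the first $j>t$ with $S(t,j)>\gamma_t/(8M)$, or $H$ if there is none. Within a block, $\gamma_j\le9\gamma_t/8$.

Let $n=t^+-t$. Applying Eq. (10) at $t'=t^+-1$ gives $h\gamma_tn\le5B$. Every block except possibly the last also has $\gamma_t\le8MS(t,t^+)$, so
$$(h\gamma_tn)^2\le40BM\cdot hn\cdot S(t,t^+).$$
Cauchy–Schwarz over the blocks yields
$$h\sum_{j<H}\gamma_j\le\frac98\big(5B+\sqrt{40BMST}\big).$$
Lemma 1 now gives Eq. (4).

For Eq. (5), smoothness and Eq. (1) imply
$$\eta\ell(\theta_{j+1})\le\eta\ell(\theta_j)-\langle w_{j+1}-\mu w_j-\sigma\xi_j,\ w_{j+1}\rangle+\tfrac12\eta L\|w_{j+1}\|^2 .$$
Put $\mathcal E_j=\eta\ell(\theta_j)+\mu\|w_j\|^2/2$. Use $2\langle w_j,w_{j+1}\rangle\le\|w_j\|^2+\|w_{j+1}\|^2$ and $\sigma\langle\xi,w\rangle\le\beta\|w\|^2/4+\sigma^2\|\xi\|^2/\beta$. Then
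$$\mathcal E_{j+1}\le\mathcal E_j-\tfrac12\beta\|w_{j+1}\|^2+\sigma^2\|\xi_j\|^2/\beta .$$

A chi-squared variable with $k$ degrees of freedom exceeds $k+2\sqrt{kx}+2x$ with probability at most $e^{-x}$ (Laurent & Massart, 2000, Lemma 1). Hence $\sum_j\|\xi_j\|^2\le2Hd+3\log(1/\delta)$ with probability at least $1-\delta$. On this event, $\sum_j\|w_{j+1}\|^2\le4h\Delta$, and so $S\le2\sqrt{T\Delta}$. Substitute into Eq. (4). □

### A.4 PROOF OF THEOREM 2

All quantities now refer to $\widetilde\ell$. On a regular outcome, the step lengths $s_j=\|\theta_{j+1}-\theta_j\|$ satisfy $\frac78s_j\le s_{j+1}\le\frac98s_j$. Step $j$ lowers $\eta\widetilde\ell$ by at least $\frac{15}{16}s_j^2$. Call $t$ *fresh* if $s_t\ge2r$.

**Fresh iterates are isolated.** Within distance $r$ of a fresh $\theta_t$, the value of $\eta\widetilde\ell$ differs from its value at $\theta_t$ by at most $\frac{33}{64}s_t^2$. Each step adjacent to time $t$ lowers it by more than $0.7s_t^2$. The loss is monotone along the run, so no other iterate lies in this ball.

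**Fresh times satisfy Eq. (9).** Let $E_{t,i}$ be the event that $i$ is the least index whose core contains $\theta_t$, and that all earlier iterates avoid $\operatorname{supp}\chi_i$. For fixed $t$, these events are disjoint. They cover the regular outcomes in which $t$ is fresh.

The event $E_{t,i}$ does not depend on $\xi_i$. On it, neither does $\theta_t$. Nor does $\nabla^2\widetilde\ell(\theta_t)$, because the $i$th tilt is affine on its core.

Condition on the other tilts, and define $\gamma,e,n$ as in Appendix A.2. Consider two values of $\xi_i$ that differ by $\tau e/\sigma$. Suppose each gives a regular outcome with $t$ fresh and $S(t,t+n+1)\le\gamma/(6M)$. After time $t$, both runs avoid $\operatorname{supp}\chi_i$. They are therefore gradient-descent runs for one common loss with bounds $L,M$, separated by $\pm\tau e$ at time $t+1$.

The proof of Lemma 2 with $\mu=0$ bounds $|\tau|$ as before. The conditional probability of such an outcome is at most $\delta/H$. Sum over the disjoint events $E_{t,i}$ and then over $t$. Outside probability $\delta$, every regular outcome satisfies Eq. (9) at all fresh times.

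**The remaining times satisfy Eq. (10).** This is trivial if $\gamma_t\le1/T$. Otherwise, let $t_0<t$ be the last fresh time, which exists because time zero is fresh. Since $s_{t_0}\le16r/7$,
$$MS(t_0,t)\le3MrH\le0.03\gamma_t .$$
Thus $\gamma_{t_0}\ge0.97\gamma_t$. If $S(t,t')\le\gamma_t/(8M)$, then $MS(t_0,t')\le0.155\gamma_t\le\gamma_{t_0}/6$. Equation (9) at $t_0$ gives $h\gamma_t(t'-t)\le4B/0.97\le4.5B$.

Appendix A.3 now applies, with no noise term in the energy inequality. □

**Choice of cutoffs.** Take $d+1$ cubic grids of side $\varrho=r/\sqrt d$, shifted along the diagonal by multiples of $\varrho/(d+1)$. Give each cube a product cutoff equal to one at distance more than $\varrho/(3d+3)$ from its faces. Each coordinate of a point is that close to a face in at most one grid. The cores therefore cover space, and at most $d+1$ cutoffs are nonzero at any point.

Retain the cubes meeting a ball of radius $D$, where $r\le1\le D$. The first three derivatives of each cutoff are polynomially bounded in $d/r$, and the logarithm of the number of cubes is $O(d\log(2dD/r))$. By a Gaussian union bound, with probability at least $1-\delta$,
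$$\|\widetilde\ell-\ell\|_{C^3}\le(\sigma/\eta)\operatorname{poly}\big(d,1/r,\log(2D/\delta)\big).$$

### A.5 PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* The Jacobian of $G_j$ has Lipschitz constant $\bar M=\sqrt2\eta M$. Put $E=4H\bar\Gamma\zeta$, so that $H\bar\Gamma\bar ME\le1/2$. If all earlier errors are at most $E$, variation of constants gives
$$\|c_j-x_j\|\le\bar\Gamma\big((H+1)\zeta+H\bar ME^2/2\big)\le E .$$
The same formula bounds the largest propagator along $c$ by $\Gamma_c\le\bar\Gamma+H\bar\Gamma\bar ME\,\Gamma_c$. Hence $\Gamma_c\le2\bar\Gamma$, and $\kappa=2H\bar\Gamma$ bounds the Green gain along $c$.

With zero computed response, GreenCert's inequality reads $\alpha+\kappa\bar ME'^2/2\le E'$, where one may take $\alpha=\kappa\sqrt H\zeta$. It holds at $E'=2\alpha$, since $2\kappa\bar M\alpha\le1$. The derivative bounds are global, so there is no domain restriction. □

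*Proof of Proposition 2.* Let $g(j,i)=\partial\theta_j/\partial\theta_i>0$. Then $\Gamma\le2\max_{1\le i\le j\le H}g(j,i)$. Condition on all noise except $\xi_{i-1}$. The variable $\theta_i$ has density at most $1/(\sigma\sqrt{2\pi})$, and $\theta_j$ is an increasing function of it. Changing variables gives
$$\mathbb E\big[g(j,i)\,\mathbf 1\{|\theta_j-\theta_0|\le D\}\big]\le D/\sigma .$$
Apply Markov's inequality and sum over at most $H^2$ pairs. □

## B CONSTRUCTIONS

### B.1 EMBEDDING A SEQUENCE OF UPDATES IN ONE LOSS

**Lemma 3.** *There is an absolute $c_0\in(0,1)$ with the following property. Let $k\in\{1,2\}$, $1\le S_0\le\sqrt T$ and $a=c_0S_0/H$. For $0\le j<H$, take symmetric $k\times k$ matrices $Q_j$ and smooth functions $P_j$ on $\mathbb R^{1+k}$ with*
$$\|Q_j\|\le c_0,\qquad\|Q_{j+1}-Q_j\|\le c_0a,\qquad\|P_j\|_{C^3(\text{unit ball})}\le c_0a^3 .$$
*Write $\theta_j=(aj,0)+p_j$, where $p_j=(u_j,y_j)\in\mathbb R\times\mathbb R^k$. There is a normalized loss whose exact gradient step, whenever $\|p_j\|<a/4$, is*
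$$p_{j+1}=p_j+\eta\,(0,Q_jy_j)+\eta\nabla P_j(p_j).\tag{11}$$

*Proof.* Let $Q(s)$ equal $Q_j$ on $|s-aj|\le a/3$. Interpolate linearly between these intervals, and extend constantly at both ends. Then $Q$ is $3c_0$-Lipschitz. For a smooth probability density $\omega$ supported in $[-1,1]$, put
$$\varrho(y)=\frac{\sqrt{a^2+\|y\|^2}}{20},\qquad\widehat Q(s,y)=\int Q(s-\varrho(y)t)\,\omega(t)\,dt .$$
Mollification of a Lipschitz function gives $\|\widehat Q\|\le c_0$ and $\|D^i\widehat Q\|\le Cc_0\varrho^{1-i}$ for $1\le i\le3$. Within distance $a/4$ of $(aj,0)$, we have $\varrho<a/12$ and hence $\widehat Q=Q_j$.

Let $\chi$ be a smooth radial cutoff equal to one on the unit ball and zero outside radius two. Let $f$ be smooth, with $f(s)=s$ on $[-1,aH+1]$. Require $0\le f'\le1$, $f'=0$ outside $[-2,aH+2]$, and $|f''|,|f'''|\le C$. Define
$$\ell(s,y)=-\frac a\eta f(s)-\frac12\chi(y)\,y^\top\widehat Q(s,y)\,y-\sum_j\chi\Big(\frac{4(s-aj,\,y)}a\Big)P_j(s-aj,y).$$

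Each of the three terms has oscillation, second derivative and third derivative at most $Cc_0$:

- For the first, use $a/\eta\le c_0$ and $a^2H/\eta=c_0^2S_0^2/T\le c_0^2$.
- For the second, use the bounds on $\widehat Q$ and $\|y\|\le20\varrho$.
- For the third, the supports have disjoint interiors, and cutoff derivatives cost at most $Ca^{-3}$.

A small $c_0$ makes the loss normalized. Differentiation gives Eq. (11). □

A run with $\|p_j\|<a/4$ for all $j\le H$ has path length at most $3aH/2\le S_0$, after decreasing $c_0$ if necessary.

### B.2 PROOF OF THEOREM 3

Put $R=e^{b/15}$, so that $\sigma=R^{-15}$. When $C$ is large, the hypotheses make $H$ large and give $R\ge H^5$. Also $\eta\ge1/H$ and $a\ge c_0/H$. We apply Lemma 3 with $k=1$.

**Stretches.** Over $n$ steps, take $P_j=0$, and let $Q_j$ run through $tg_1,\dots,tg_n$, where
$$g_i=c_0\min\{1,\ ai,\ a(n+1-i)\},\qquad -1\le t\le1 .$$
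Then $\eta\sum_ig_i\ge\frac12c_0\eta n\min\{1,an/4\}$. This is at least $2b$ for some $n$ with
$$\eta n=\Theta\big(\max\{b,\sqrt{bT/S_0}\}\big).$$
The stretch multiplies $y$ by $\prod_i(1+\eta tg_i)$. By continuity in $t$, any multiplier in $[R^{-15},R^{15}]$ is available.

**Episodes.** An episode has four parts:

1. One *read* step, with $Q_j=0$ and $\eta P_j=R^{-13}y\sin(R^4u)$.
2. A stretch with multiplier $R^{12}$.
3. One *write* step, with $Q_j=0$ and $\eta P_j=R^{-1}uy$.
4. A stretch with multiplier $R^{-13}$.

Both functions $P_j$ have $C^3$ norm $O(H/R)$ on the unit ball, as Lemma 3 requires. Run $N=\lfloor H/(2n+2)\rfloor-1$ episodes. Since $b\le T/C$, we have $N\ge1$ and $N\log R\ge cW$. Finish with a read step and a stretch with multiplier $R^{13}a/16$. Use $Q_j=P_j=0$ for any remaining steps.

We analyze Eq. (11), with the added term $-\sigma\xi_j$, as a recursion on the whole plane. It agrees with the optimizer while $\|p_j\|<a/4$.

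**Containment.** By Markov's inequality, $\sum_j\|\xi_j\|\le H^2$ with probability at least $1-2/H$. Work on this event, and start from any $(u_0,0)$ with $0\le u_0\le7R^{-5}$.

Suppose an episode begins with $|y|\le R^{-13}/4$, and that $|u|\le1/R$ so far. Through the first stretch,
$$|y|\le R^{12}(2R^{-13}+R^{-15}H^2)\le3/R .$$
For the rest of the episode, $|y|\le4/R$. At its end, $|y|\le4R^{-14}+R^{-15}H^2\le R^{-13}/4$. Apart from noise, the episode changes $u$ by at most $4R^{-2}$. There are fewer than $H$ episodes, so $|u|\le1/R$ throughout, by induction.

During the final stretch and afterwards, $|y|\le a/8$. Thus $\|p_j\|<a/4$ at all times, and $S\le S_0$.

**The episode map.** At the start of an episode, use the coordinates $\phi=R^4u$ and $Y=R^{13}y$. Composing the four parts gives
$$\begin{aligned}
\widetilde\phi&=\phi+R^{-18}Y\cos\phi,&\qquad\widetilde Y&=Y+\sin\phi,\\
\phi^+&=\widetilde\phi+R^2\widetilde Y+\nu,&\qquad Y^+&=R^{-1}\widetilde Y+R^{-5}\widetilde\phi+\nu' .
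\end{aligned}\tag{12}$$
Every step after the read is affine. Hence $(\nu,\nu')$ is a fixed linear function of the episode's noise, independent of its starting state. The $y$-noise of the read step enters $\nu$ with coefficient of magnitude $\sigma R^{15}=1$. Thus $\nu$ is Gaussian with variance at least one.

Let $\phi_k(s)$ be the phase after $k$ episodes, starting from $(\phi,Y)=(s,0)$. For $k\ge1$, the law of $\phi_k(0)$ modulo $\pi$ has density bounded by an absolute constant. Also $\phi_0(0)=0$. Outside an event of probability $O(H/R)\le1/H$,
$$|\cos\phi_k(0)|\ge9/R\qquad(0\le k<N).\tag{13}$$

**Expansion.** Suppose $|\cos\phi|\ge2/R$ and $|Y|\le1$. Take a tangent vector with $|dY|\le R^{-2}|d\phi|$. Equation (12) gives
$$|d\widetilde\phi|\le2|d\phi|,\qquad R^2|d\widetilde Y|\ge(2R-1)|d\phi| .$$
It follows that $|d\phi^+|\ge R^2|d\widetilde Y|/2$, and that
$$|d\phi^+|\ge R|d\phi|,\qquad|dY^+|\le(2R^{-3}+2R^{-6})|d\phi^+|\le R^{-2}|d\phi^+| .\tag{14}$$
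The cone is therefore preserved and expanded. By Eq. (13), $\Gamma\ge|\phi_N'(0)|\ge R^N\ge e^{cW}$. This proves the first conclusion.

**Finite separation.** Put $D_k(s)=|\phi_k(s)-\phi_k(0)|$. Let $s_*$ be the first $s>0$ with $\max_{k<N}D_k(s)=7/R$. Since $D_0(s)=s$, it exists and is at most $7/R$.

On $[0,s_*]$, Eq. (13) gives $|\cos\phi_k(s)|\ge2/R$ for $k<N$. By Eq. (14), each $\phi_k$ with $k\le N$ is monotone there, and $D_{k+1}\ge RD_k$. Consequently,
$$D_{N-1}(s_*)=7/R,\qquad s_*\le7R^{-N},\qquad D_N(s_*)\ge7>2\pi .$$
Hence $\sin\phi_N(s)$ takes both values $1$ and $-1$ on $[0,s_*]$. The final read and stretch give
$$y_H=\frac a{16}\big(\sin\phi_N(s)+\epsilon\big),\qquad|\epsilon|\le\tfrac14+H^2R^{-2}\le\tfrac12 .$$
The two values of $y_H$ have opposite signs and magnitude at least $a/32\ge H^{-2}$. Their checkpoints lie within $7R^{-N-4}\le e^{-cW}$ of the origin. □

### B.3 PROOF OF COROLLARY 1

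Take $\delta=1/8$. The assumed range gives $B=O(b)$, $\log H\le b\le T$, and the noise condition of Theorem 1. Equations (3) and (5) bound the median by $O(T^{3/4}\sqrt b)$. Lemma 1 with $\gamma_j\le1$ bounds it by $O(T)$.

For the lower bound, use Theorem 3 with $S_0=\sqrt T$. If $d>2$, append coordinates on which the loss does not depend.

For $d=1$, combine Proposition 2 at $D=2\sqrt T$ with the path-length estimate in Appendix A.3. □

### B.4 PROOF OF PROPOSITION 3

We prescribe a solution $\psi_j$ of the adjoint recurrence whose sum is zero. Let $F(x)=\max\{|x|-1/2,0\}^2$. Let $\Theta$ be a fixed smooth odd function equal to $\pi$ on $[1/10,\infty)$. For a small constant $c_1$ and a parameter $t\in[0,1]$, put
$$\tau_j=\frac{2j-H-1}H,\qquad\omega_j=e^{-c_1TF(\tau_j)},\qquad\vartheta_j=t\,\Theta(\tau_j),$$
$$n_j=(\cos\vartheta_j,\sin\vartheta_j),\qquad m_j=(-\sin\vartheta_j,\cos\vartheta_j),\qquad\psi_j=\omega_jn_j .$$

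**Cancellation.** By the symmetry $j\mapsto H+1-j$, the second coordinate of $\sum_{j=1}^H\psi_j$ vanishes. The first coordinate is positive at $t=0$. At $t=1$, it is at most $0.1H-0.4H+O(1)<0$. Choose $t$ so that
$$\sum_{j=1}^H\psi_j=0.\tag{15}$$

**The matrices.** Set $r_j=\omega_j/\omega_{j+1}$ and $\epsilon_j=\vartheta_{j+1}-\vartheta_j$. In the basis $(n_{j+1},m_{j+1})$, define
$$I+\eta Q_j=\begin{pmatrix}r_j\cos\epsilon_j&-r_j\sin\epsilon_j\\-r_j\sin\epsilon_j&1\end{pmatrix}.$$
Direct multiplication gives
$$(I+\eta Q_j)\psi_{j+1}=\psi_j,\qquad(I+\eta Q_j)m_j=(\cos\epsilon_j-r_j\sin^2\epsilon_j)\,m_{j+1}.\tag{16}$$
The last coefficient lies in $[0,1]$.

We have $\log r_j=O(c_1\eta)$ and $\epsilon_j=O(1/H)$. Their successive differences obey the same bounds divided by $H$. Hence
$$\|Q_j\|=O(c_1+1/T),\qquad\|Q_{j+1}-Q_j\|=O\big((c_1+1/T)/H\big).$$
For small $c_1$ and large $T$, Lemma 3 applies with $k=2$, $S_0=1$ and $P_j=0$. A tilt $q=(q_u,q_y)$ adds $\eta q$ to Eq. (11).

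**Containment.** Symmetry of $Q_j$ and Eq. (16) give
$$\psi_j^\top y_j=\psi_0^\top y_0+\eta\,q_y^\top\sum_{i=1}^j\psi_i .$$
If $\tau_j\le0$, the sum has norm at most $H\omega_j$, because the weights are nondecreasing up to $j$. If $\tau_j>0$, Eq. (15) rewrites it as $-\sum_{i>j}\psi_i$, which has the same bound. Since $\omega_0\le\omega_j$, we obtain $|n_j^\top y_j|\le2H^{-3}$.

The second identity in Eq. (16) gives
$$|m_{j+1}^\top y_{j+1}|\le|m_j^\top y_j|+2|n_j^\top y_j|+\|q\| .$$
Thus $\|y_j\|=O(H^{-2})$. Also $|u_j|\le2H^{-3}$. Therefore $\|p_j\|<a/4$ throughout, and $S\le1$.

**Gain.** For $j=\lceil H/2\rceil$, the transposed $y$-propagator from time $j$ to time $H$ sends $\psi_H$ to $\psi_j$. Hence $\Gamma\ge\omega_j/\omega_H\ge e^{c_1T/5}$. □
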